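# Uniform stability of learned dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system learned through delay coordinates or a reservoir lives on an embedded manifold, and the data do not determine the model off that manifold. Berry and Das bounded the resulting instability for one ergodic measure at a time. We determine the best rate of normal contraction that a single feedback function can achieve along all orbits. The formula holds for every smooth reservoir that embeds a diffeomorphism with finitely many periodic points of each period. For $Q$ scalar delays of an $m$-dimensional map $f$, the rate is the maximum of $|\operatorname{tr}Df(p)|/(Q+1-m)$ over the fixed points $p$. The formula decides when the reconstruction of an attractor can be made exponentially attracting. In that case the attraction survives learning error, and the true Lyapunov exponent bounds the growth of the nonlinear forecast error. The main tool is a minimax principle for matrix cocycles.

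## 1. Introduction

Delay-coordinate models and reservoir computers reproduce a dynamical system inside a Euclidean space of higher dimension. The extra dimensions carry *spurious* Lyapunov exponents [19], which can exceed the true ones [5]. Berry and Das [3] placed both methods in one framework and asked how much of this instability is unavoidable. Their stability theorem assumes a non-expansive reservoir and a retraction onto the embedded set, with Lipschitz constant $\kappa_{\rm ret}$. For an ergodic measure $\mu$, it bounds the *stability gap* by

$$\inf_{\bar w}\lambda_1(\bar w,\mu)-\lambda_1(f,\mu)\le\int\ln\big[1+(1+C_{\phi,\Phi})\kappa_{\rm ret}\big]\,d\mu. \tag{1}$$

Here $\bar w$ runs over the exact feedback functions, $\lambda_1$ denotes a top exponent, and $C_{\phi,\Phi}\ge0$ compares the derivatives of the observation and the embedding. The right side is at least $\ln2$ when $\mu$ has infinite support.

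Even a vanishing gap for $\mu$ would not make the model stable. Attraction to an invariant manifold depends on the normal exponents of *all* invariant measures, and one normally unstable periodic orbit destroys it [1]. We therefore look for one feedback function that controls every orbit, and compute the best uniform rate.

The role of normal exponents in reservoir computing is studied in [9, 16, 17]. Hart, Hook and Dawes [8] use a normally hyperbolic attracting manifold in their approximation theorem, for a sufficiently large network of special structure. Saqib and Padoan [18, Remark 1] show that the normal eigenvalues can be assigned freely when the signal generator is linear and the reservoir is linear and controllable. In the present paper the reservoir is given in advance, both systems may be nonlinear, and the dynamics may be chaotic.

**The framework.** We use a differentiable form of the setting of [3]. Fix $r\ge1$.

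**Assumption 1.** The map $f$ is a $C^r$ diffeomorphism of an $m$-dimensional manifold $\tilde\Omega$, and $\Omega\subseteq\tilde\Omega$ is a nonempty compact set with $f(\Omega)=\Omega$.

**Assumption 2.** On a neighborhood of $\Omega$ there are a $C^r$ map $\phi$ into $\mathbb R^d$ and a $C^r$ embedding $\Phi$ into $\mathbb R^L$. There is a $C^r$ map $g:\mathbb R^d\times\mathbb R^L\to\mathbb R^L$ with $\Phi\circ f=g\circ(\phi,\Phi)$ near $\Omega$.

**Assumption 3.** For each $n$, the set $\Omega$ contains finitely many points of period $n$.

Assumption 3 holds whenever all periodic points are hyperbolic, which is the generic case. Section 5 shows that it cannot be dropped. We need neither the non-expansiveness nor the retraction used for (1).

**The reconstructed system.** Put $h=(\phi,\Phi)$. The *exact feedback functions* form the set

$$\mathfrak S=\{\bar w\in C^r(\mathbb R^L;\mathbb R^d):\ \bar w\circ\Phi=\phi\circ f\text{ near }\Omega\}.$$

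When $\Omega$ is a proper subset of $\tilde\Omega$, this asks for more than [3], where exactness is imposed only on $\Omega$. Any map $w:\mathbb R^L\to\mathbb R^d$ defines the system

$$\mathcal T_w(u,y)=\big(w(y),\,g(u,y)\big). \tag{2}$$

For $\bar w\in\mathfrak S$ we have $\mathcal T_{\bar w}\circ h=h\circ f$ near $\Omega$. All measures below are invariant probability measures on $\Omega$, and $\lambda_1(\bar w,\mu)$ is the top exponent of $\mathcal T_{\bar w}$ for $h_*\mu$.

**Outline.** Section 2 recalls the two standard choices of $g$. Sections 3 and 4 state the results on stability and forecasting, and Section 5 gives examples. Section 6 proves a patching result for cocycles. Sections 7 and 8 contain the remaining proofs.

## 2. The two paradigms

Write $G_1(\omega)=\partial_ug(h(\omega))$, $G_2(\omega)=\partial_yg(h(\omega))$ and $F_\omega=\operatorname{ran}D\Phi(\omega)$. Call $g$ *controllable* if there is a $k$ such that, for each $\omega\in\Omega$, the system

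$$y_{j+1}=G_2(f^j\omega)y_j+G_1(f^j\omega)u_j,\qquad y_0=0,$$

can reach every point of $\mathbb R^L$ at time $k$. Call a point $\omega$ *transversal* if $G_1(\omega)u\notin F_{f\omega}$ for all $u\ne0$. These notions are needed only to simplify the general formula.

**Invariant graphs.** Here $\|\partial_yg\|\le\lambda<1$, and $\Phi$ is the synchronization map of the driven reservoir. As in [3], the embedding property of $\Phi$ is a hypothesis.

**Delay coordinates.** Here $L=Qd$ and

$$\Phi=(\phi\circ f^{-1},\dots,\phi\circ f^{-Q}),\qquad g(u,y^{(1)},\dots,y^{(Q)})=(u,y^{(1)},\dots,y^{(Q-1)}).$$

This $g$ is controllable, and $\operatorname{tr}G_2=0$.

## 3. Uniform stability of the reconstructed system

**The normal cocycle.** Let $N_\omega=\mathbb R^{d+L}/\operatorname{ran}Dh(\omega)$, with the quotient norm. Let $\pi_\omega$ be the orthogonal projection onto $F_\omega^\perp$. The solutions $W$ of $W\,D\Phi(\omega)=D(\phi\circ f)(\omega)$ are the matrices

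$$W=W_0(\omega)+\Delta\pi_\omega,\qquad \Delta\in\mathcal G:=\mathbb R^{d\times L},$$

where $W_0(\omega)$ is the solution vanishing on $F_\omega^\perp$. We call $\Delta$ a *gain*. The matrix

$$\begin{pmatrix}0&W\\G_1(\omega)&G_2(\omega)\end{pmatrix}$$

induces a map $M(\omega,\Delta):N_\omega\to N_{f\omega}$, continuous in $(\omega,\Delta)$.

A bounded *gain field* $\Delta:\Omega\to\mathcal G$ generates a cocycle $M^n_\Delta(\omega)$. Its *uniform rate* is

$$\rho(\Delta)=\lim_{n\to\infty}\sup_{\omega\in\Omega}\|M_\Delta^n(\omega)\|^{1/n}=\inf_{n\ge1}\sup_{\omega\in\Omega}\|M_\Delta^n(\omega)\|^{1/n}. \tag{3}$$

For $\bar w\in\mathfrak S$, the field $D\bar w\circ\Phi$ generates the cocycle induced on $N$ by $D\mathcal T_{\bar w}$. Denote this cocycle by $M_{\bar w}^n$ and its rate by $\rho(\bar w)$. Its Lyapunov exponents are the spurious exponents. The largest one for an ergodic $\mu$ is written $\lambda^\perp(\bar w,\mu)$, so that $\lambda^\perp(\bar w,\mu)\le\ln\rho(\bar w)$.

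**Three obstructions.** Let $I_\omega$ be the image of $\mathbb R^d\times\{0\}$ in $N_\omega$. Since $N_\omega/I_\omega=\mathbb R^L/F_\omega$, we have:

$(\ast)$ The differences $M(\omega,\Delta)-M(\omega,0)$ are exactly the linear maps $N_\omega\to I_{f\omega}$ that vanish on $I_\omega$.

Define the *unobservable* and *reachable* subspaces by

$$O_\omega=\{z\in N_\omega:\ M_0^n(\omega)z\in I_{f^n\omega}\text{ for all }n\ge0\},\qquad R_\omega=\bigcup_{k\ge0}R_\omega^k,$$

where $R^0_\omega=I_\omega$ and $R^{k+1}_{f\omega}=I_{f\omega}+M(\omega,0)R^k_\omega$. The spaces $R_\omega^k$ increase with $k$, and $O_\omega\subseteq I_\omega\subseteq R_\omega$. All these spaces are Borel functions of $\omega$, and their dimensions may vary.

By $(\ast)$, every $M(\omega,\Delta)$ preserves $O$ and $R$, and the maps induced on $O$ and $N/R$ do not depend on $\Delta$. Let $\rho_O$ and $\rho_R$ be the uniform rates of these two induced cocycles, defined as in (3).

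Put $H_\omega=R_\omega/O_\omega$. At a fixed point $p\in\Omega$, set

$$t(p)=\frac{\text{trace of }M(p,\Delta)\text{ on }H_p}{\dim H_p},$$

with $t(p)=0$ if $H_p=0$. A change of gain adds a map whose square is zero, so $t(p)$ does not depend on $\Delta$. Finally, let

$$\rho_*=\max\Big\{\rho_O,\ \rho_R,\ \max_{p=f(p)}|t(p)|\Big\}.$$

A maximum over the empty set is $0$, and $\ln0=-\infty$.

**Theorem 1 (Uniform stability of reconstruction).** *Let Assumptions 1–3 hold.*

(i) *The optimal uniform rate is*
$$\inf_{\bar w\in\mathfrak S}\rho(\bar w)=\rho_*.$$

(ii) *With $\mu$ ranging over the ergodic measures,*
$$\inf_{\bar w\in\mathfrak S}\,\sup_\mu\lambda^\perp(\bar w,\mu)=\sup_\mu\,\inf_{\bar w\in\mathfrak S}\lambda^\perp(\bar w,\mu)=\ln\rho_*.$$

(iii) *For $\kappa>\rho_*$, the set $\{\bar w:\rho(\bar w)<\kappa\}$ is nonempty and $C^1$-open in $\mathfrak S$. Each of its members satisfies*
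$$\lambda_1(\bar w,\mu)=\lambda_1(f,\mu)$$
*simultaneously for all ergodic $\mu$ with $\lambda_1(f,\mu)\ge\ln\kappa$.*

Thus, if $\rho_*<1$, the right side of (1) can be replaced by zero for every measure with nonnegative top exponent, and one feedback function attains zero for all of them. In the two paradigms the formula simplifies.

**Corollary 2.** *Let Assumptions 1–3 hold.*

(i) *Always $\rho_R\le\sup_\Omega\|G_2\|$. If every forward orbit in $\Omega$ contains a transversal point, then $\rho_O=0$.*

(ii) *Let $g$ be controllable. Suppose that every forward orbit in $\Omega$ contains a transversal point, which is automatic if $d=1$ and $L>m$. Then*
$$\rho_*=\max_{p=f(p)}\frac{|\operatorname{tr}G_2(p)-\operatorname{tr}Df(p)|}{L+d-m}.$$

(iii) *For every embedding by $Q>m$ delays of a scalar observation,*
$$\rho_*=\max_{p=f(p)}\frac{|\operatorname{tr}Df(p)|}{Q+1-m}. \tag{4}$$

In (2), the output of the feedback function enters the reservoir one step later. Many reservoir computers close the loop without this lag. In that case only one obstruction remains.

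**Proposition 3.** *Let Assumptions 1–3 hold. Consider the maps $y\mapsto g(v(y),y)$, where $v$ is $C^r$ and $v\circ\Phi=\phi$ near $\Omega$. The infimum of their uniform rates on the normal bundle $\mathbb R^L/F$ is $\rho_R$.*

These three results are proved in Section 7.

## 4. Forecasts with the reconstructed system

The uniformity in Theorem 1 allows us to pass to the nonlinear system and to inexact feedback functions. For this we need the original set to be attracting.

**Assumption 4.** The set $\Omega$ has arbitrarily small compact neighborhoods $\Lambda$ in $\tilde\Omega$ with $f(\Lambda)\subseteq\operatorname{int}\Lambda$.

This includes the case where $\Omega=\tilde\Omega$ is a closed manifold. Write $X_\Lambda=h(\Lambda)$.

**Theorem 4 (Attraction and iterative error).** *Let Assumptions 1–4 hold, and let $\rho_*<\kappa<1$. There are $\bar w\in\mathfrak S$, a neighborhood $\Lambda$ as above, and $C,\delta_0>0$ with the following properties. Let $\hat w$ be any map satisfying $|\hat w-\bar w|\le\delta\le\delta_0$ within distance $1$ of $\Phi(\Lambda)$, and put $z_n=\mathcal T_{\hat w}^nz_0$.*

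(i) *If $\operatorname{dist}(z_0,X_\Lambda)\le\delta_0$, then for all $n\ge0$,*
$$\operatorname{dist}(z_n,X_\Lambda)\le C\big(\kappa^n\operatorname{dist}(z_0,X_\Lambda)+\delta\big). \tag{5}$$

(ii) *If $z_0\in X_\Lambda$, there are $\omega_n\in\Lambda$ with $|z_n-h(\omega_n)|\le C\delta$ and $|h(\omega_{n+1})-h(f\omega_n)|\le C\delta$ for all $n\ge0$.*

(iii) *Let $\mu$ be ergodic, $\lambda=\max\{\lambda_1(f,\mu),0\}$ and $\epsilon>0$. For $\mu$-almost every $\omega$ there is a constant $C_{\omega,\epsilon}$, independent of $\hat w$ and $\delta$, such that the orbit of $z_0=h(\omega)$ satisfies*
$$|z_n-h(f^n\omega)|\le C_{\omega,\epsilon}\,\delta\,e^{(\lambda+\epsilon)n}\qquad\text{for all }n\ge0.$$

*Conversely, for any $\bar w\in\mathfrak S$, any $\Lambda$ and any $\kappa>0$, the validity of (i) with $\delta=0$ forces $\kappa\ge\rho_*$. If $|t(p)|>1$ at some fixed point, then $X_\Lambda$ is Lyapunov unstable for every $\bar w\in\mathfrak S$.*

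An exponentially attracting exact reconstruction therefore exists if and only if $\rho_*<1$. Theorem 4 is proved in Section 8.

**Remark (The exponent of the error).** The iterative error bound in [3, Section 4] involves the top exponent of the learned model, which may be spurious. Claim (iii) involves only the exponent of $f$, and it imposes no regularity on $\hat w$. Claim (ii) says that the forecast follows a pseudo-orbit of $f$ even after it has lost the true orbit.

## 5. Examples and discussion

**Stability can require many more delays than embedding.** Let $f$ be the automorphism of $\mathbb T^2$ given by $\begin{pmatrix}k&-1\\1&0\end{pmatrix}$, with $k\ge3$. By Takens' theorem, in the form stated in [8, Theorem 2.3.3], a generic scalar observation gives an embedding for every $Q\ge5$. Formula (4) gives

$$\rho_*=\frac{k}{Q-1}.$$

Among these embeddings, an exponentially attracting model exists exactly when $Q\ge k+2$. For $Q\le k$, every exact model is Lyapunov unstable. So the number of delays needed to stabilize (2) has no bound in terms of the dimension. In contrast, if $f$ has no fixed point, every embedding in Corollary 2(iii) admits arbitrarily strong normal contraction.

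**Assumption 3 is needed.** Let $f(\omega)=-\omega$ on the unit circle. Let $\Phi$ be the inclusion in $\mathbb R^2$, let $\phi=0$, and let $g$ be smooth with

$$g(u,y)=-\big(1+u+c(|y|-1)\big)\frac{y}{|y|}\qquad\text{for }|y|\ge\tfrac12.$$

An exact feedback function vanishes on the circle. If $a(\omega)$ is its radial derivative, the normal cocycle in the coordinates $(u,|y|-1)$ is generated by

$$\begin{pmatrix}0&a(\omega)\\1&c\end{pmatrix}.$$

Here $O=0$, $R=N$, and there are no fixed points, so $\rho_*=0$. On any one orbit, the choice $a(\omega)=0$, $a(-\omega)=-c^2$ makes the return matrix nilpotent.

However, every continuous $a$ satisfies $a(\omega)=a(-\omega)$ somewhere. On that orbit the matrix is constant with trace $c$, so $\rho(\bar w)\ge|c|/2$. For $c>2$, each ergodic measure can be stabilized separately, but no feedback function stabilizes them all.

**Future work.** Our results concern existence. They do not show that least-squares training finds a stabilizing feedback function, and they give no bound on its derivative or on the size of the basin. Such bounds would be needed to turn the construction into a learning method.

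## 6. Cocycles with adjustable gains

In this section $N$ is any continuous normed vector bundle of finite rank over $\Omega$, and $M(\omega,\Delta):N_\omega\to N_{f\omega}$ is any linear map depending continuously on $(\omega,\Delta)\in\Omega\times\mathcal G$. A *word* is a finite sequence of gains $\Delta_0,\dots,\Delta_{n-1}$ with $n\ge1$. Its *product at* $\omega$ is

$$M(f^{n-1}\omega,\Delta_{n-1})\cdots M(\omega,\Delta_0).$$

**Proposition 5 (Patching).** *Let Assumptions 1–3 hold, and let $\kappa>0$. Suppose that:*

(a) *for every ergodic $\mu$, almost every point admits a word, of some length $n$, whose product has norm less than $\kappa^n$;*

(b) *every point of least period $q$ admits a word of length $q$ whose product has spectral radius less than $\kappa^q$.*

*Then the infimum of $\rho(\Delta)$ over continuous gain fields is at most $\kappa$.*

The proof uses Krieger's marker construction [13] and sets with small boundaries, which go back to Kulesza [14] and Lindenstrauss [15]. Avila and Bochi [2] used towers with boundaries of zero probability to modify cocycles over a minimal base, and Step 3 below follows their idea.

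### 6.1 Null sets

Call a Borel subset of $\Omega$ *null* if it has measure zero for every invariant measure. By ergodic decomposition, it suffices to test ergodic measures. Let $\mathcal A$ be the family of Borel sets whose boundary in $\Omega$ is null. It is an algebra, invariant under $f$ and $f^{-1}$.

**Lemma 6.** *Let $Y_1\supseteq Y_2\supseteq\cdots$ be closed sets with null intersection, and let $\eta>0$. For some $k$, every orbit segment of length $n\ge k$ visits $Y_k$ at most $\eta n$ times.*

*Proof.* Otherwise choose a violating segment for each $k$. A weak limit $\nu$ of their empirical measures is invariant. Since the sets are closed and nested, $\nu(Y_j)\ge\eta$ for all $j$. Hence $\nu(\bigcap_jY_j)\ge\eta$, a contradiction. ∎

**Lemma 7.** *Every point of $\Omega$ has arbitrarily small open neighborhoods in $\mathcal A$.*

*Proof.* Let $\mathcal P$ be the space of polynomials on $\mathbb R^L$ of degree at most $m+2$. Evaluation at any $m+1$ distinct points maps $\mathcal P$ onto $\mathbb R^{m+1}$.

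Fix integers $n_0<\dots<n_m$. Consider the open set of $\omega\in\tilde\Omega$ for which the points $\Phi(f^{n_i}\omega)$ are defined and distinct. Over this set, the equations

$$\theta(\Phi(f^{n_i}\omega))=0,\qquad 0\le i\le m,$$

define a $C^1$ manifold of pairs $(\omega,\theta)$ of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has Lebesgue measure zero.

There are countably many choices of the $n_i$, and countably many periodic points in $\Omega$. Hence, for almost every $\theta$, the set $\{\omega\in\Omega:\theta(\Phi(\omega))=0\}$ contains no periodic point and is visited at most $m$ times by each orbit. It is null by Poincaré recurrence.

Given $\omega_0\in\Omega$ and a small $s>0$, choose such a $\theta$ close to $|y-\Phi(\omega_0)|^2-s^2$. Then $\{\omega\in\Omega:\theta(\Phi(\omega))<0\}$ is the required neighborhood. ∎

### 6.2 Proof of Proposition 5

After dividing $M$ by $\kappa$, we may assume $\kappa=1$. Fix $\epsilon>0$.

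**Step 1: words for all points.** Let $Y_k$ be the closed set of points admitting no word of length at most $k$ with product of norm less than $1$. By (a), $\bigcap_kY_k$ is null. Put $b=\max\{2,\sup_\omega\|M(\omega,0)\|\}$, choose $\eta>0$ with $b^\eta<e^\epsilon$, and take $k$ from Lemma 6.

Build a word along an orbit segment of length $n\ge k$ as follows. If the current point is outside $Y_k$ and at least $k$ steps remain, apply a word of length at most $k$ with product of norm less than $1$. Otherwise apply the gain $0$ for one step. The resulting product has norm at most $b^{\eta n+k}$.

So there is $n_0\ge2$ such that, for every $n\ge n_0$, each point admits a word of length $n$ with product of norm less than $e^{\epsilon n}$. For a fixed word this inequality is open in $\omega$. By compactness and Lemma 7, there is a finite partition $\mathcal Q_n\subset\mathcal A$ of $\Omega$, with a word assigned to each atom that satisfies the inequality throughout that atom.

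**Step 2: markers.** The points of period less than $n_0$ form a finite set. By (b), there are a continuous field $\Delta^{\rm per}$ and an integer $\ell$ such that $\|M^\ell_{\Delta^{\rm per}}\|<1$ on this set, and hence on an open neighborhood $V$ of it. Products of $\Delta^{\rm per}$ along segments contained in $V$ are therefore uniformly bounded.

Cover the compact set $\Omega\setminus V$ by sets $V_1,\dots,V_s\in\mathcal A$ with $V_i\cap f^jV_i=\emptyset$ for $0<j<n_0$. Define

$$\Gamma_0=\emptyset,\qquad \Gamma_i=\Gamma_{i-1}\cup\Big(V_i\setminus\bigcup_{|j|<n_0}f^j\Gamma_{i-1}\Big),\qquad\Gamma=\Gamma_s.$$

By induction, $\Gamma\in\mathcal A$, visits to $\Gamma$ are at least $n_0$ steps apart, and

$$\Omega\setminus V\subseteq\bigcup_{|j|<n_0}f^j\Gamma.$$

Consider a segment that avoids $\Gamma$, except perhaps at its first point. Apart from its first and last $n_0$ points, it lies in $V$. The product of $\Delta^{\rm per}$ along it therefore has norm at most a constant $C_1$, whatever its length. Choose $n_1\ge n_0$ with $C_1\le e^{\epsilon n_1}$.

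Cut each full orbit into finite or infinite pieces, starting a new piece at each visit to $\Gamma$. On a piece of length $n\le n_1$, use the word assigned to the atom of $\mathcal Q_n$ containing its first point. On all other pieces use $\Delta^{\rm per}$. This rule commutes with time shifts, so it defines a bounded gain field $\Delta$.

A complete finite piece of length $n$ has product of norm at most $e^{\epsilon n}$. Products along parts of pieces are uniformly bounded. Any segment consists of complete pieces and at most two parts of pieces. Hence, for some $C_2\ge1$,

$$\|M_\Delta^n(\omega)\|\le C_2e^{\epsilon n}\qquad\text{for all }\omega\in\Omega,\ n\ge0. \tag{6}$$

**Step 3: continuity.** Take the boundaries of $\Gamma$ and of the atoms of $\mathcal Q_{n_0},\dots,\mathcal Q_{n_1}$, and let $Z$ be the union of their images under $f^j$ for $|j|\le n_1$. This is a closed null set. Near any point outside $Z$, the field $\Delta$ is either constant or equal to $\Delta^{\rm per}$. If $Z$ is empty, $\Delta$ is already continuous. Otherwise put

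$$\Delta^{(k)}(\omega)=\min\{1,\,k\operatorname{dist}(\omega,Z)\}\,\Delta(\omega).$$

These fields are continuous and agree with $\Delta$ outside $Z_k=\{\operatorname{dist}(\cdot,Z)\le1/k\}$. Their one-step maps have a common bound $b'\ge1$.

Split a segment of length $n$ at its $j$ visits to $Z_k$. By (6), the product of $\Delta^{(k)}$ along it has norm at most $C_2(b'C_2)^je^{\epsilon n}$. Since $b'$ and $C_2$ do not depend on $k$, Lemma 6 gives a $k$ with $\rho(\Delta^{(k)})\le e^{2\epsilon}$. As $\epsilon$ was arbitrary, the proposition follows. ∎

## 7. Proof of Theorem 1

### 7.1 Two lemmas

The first lemma passes from gain fields to feedback functions.

**Lemma 8.** *For every continuous gain field $\Delta$, the field $W=W_0+\Delta\pi$ is a uniform limit on $\Omega$ of fields $D\bar w\circ\Phi$ with $\bar w\in\mathfrak S$. Consequently $\inf_{\mathfrak S}\rho(\bar w)\le\rho(\Delta)$.*

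*Proof.* Fix $\eta>0$ and $\omega\in\Omega$. In a submanifold chart around $\Phi(\omega)$, extend $\phi\circ f\circ\Phi^{-1}$ to a $C^r$ function. Add a linear function of the normal coordinates so that the derivative at $\Phi(\omega)$ becomes $W(\omega)$. On a smaller chart, the derivative at each $\Phi(\omega')$, $\omega'\in\Omega$, is within $\eta$ of $W(\omega')$.

Take finitely many such extensions $w_i$ whose charts cover $\Phi(\Omega)$. Choose smooth functions $\chi_i\ge0$, compactly supported in these charts, with sum $1$ near $\Phi(\Omega)$. Then $\bar w=\sum\chi_iw_i$ belongs to $\mathfrak S$. On $\Phi(\Omega)$ the $w_i$ agree and $\sum D\chi_i=0$, so $D\bar w=\sum\chi_iDw_i$ there. This proves the approximation.

The last assertion follows because $\rho$, being the infimum in (3), is upper semicontinuous under uniform convergence. ∎

The second lemma treats the middle space $H=R/O$. Call a sequence of composable linear maps $(T_n)_{n\in\mathbb Z}$ *deadbeat* if, for each $n$, the product $T_{n+j}\cdots T_n$ vanishes for large $j$. A block triangular sequence with deadbeat diagonal blocks is deadbeat.

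Call $\omega$ *regular* if, for some $k$, the equality $R^k_{f^n\omega}=R_{f^n\omega}$ holds for infinitely many $n>0$. The Borel sets $\{R^k=R\}$ cover $\Omega$. By Poincaré recurrence, almost every point is regular for every invariant measure. In particular, periodic points are regular.

**Lemma 9.**

(i) *Along the orbit of a regular point there are gains $\Delta_n$ for which the induced maps $H_{f^n\omega}\to H_{f^{n+1}\omega}$ are deadbeat. If $\omega$ has least period $q\ge2$, the gains can be taken $q$-periodic.*

(ii) *At a fixed point $p$ there is a gain for which $M(p,\Delta)-t(p)$ is nilpotent on $H_p$.*

We first deduce the theorem, and prove Lemma 9 in Section 7.4.

### 7.2 Proof of Claim (i)

Restriction and passage to a quotient do not increase norms, so $\rho(\bar w)\ge\max\{\rho_O,\rho_R\}$. At a fixed point with $H_p\ne0$, the number $t(p)$ is an average of eigenvalues of the normal map, so $\rho(\bar w)\ge|t(p)|$. Thus $\rho(\bar w)\ge\rho_*$.

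For the reverse inequality, let $\rho_*<\kappa'<\kappa$. By Lemma 8 it suffices to verify conditions (a) and (b) of Proposition 5.

At a point of least period $q$, use the $q$-periodic gains from Lemma 9. The return map has spectral radius at most $\rho_*^q$ on each of $O$, $H$ and $N/R$. This gives (b).

For (a), fix an ergodic $\mu$. Let $U_\ell$ be the set of points $\omega$ at which some word of length $\ell$, with gains of norm at most $\ell$, induces zero on $H_\omega$. The norm of the induced product is Borel in $\omega$ and continuous in the word. Its minimum over the compact set of allowed words is an infimum over a countable dense subset, so $U_\ell$ is Borel. By Lemma 9(i), after padding words with zeros, the sets $U_\ell$ cover all regular points. Fix $\ell$ with $\mu(U_\ell)>0$.

Follow the orbit of a $\mu$-typical point. Whenever the current point lies in $U_\ell$, apply such a word in full, and otherwise apply the gain $0$ for one step. These gains are bounded. Visits to $U_\ell$ have a positive limiting frequency, so the longest subinterval of $[0,n]$ without a visit has length $o(n)$. Hence there are numbers $s_n=o(n)$ such that every subinterval of $[0,n]$ of length $s_n$ contains a complete annihilating word.

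The orthogonal splitting associated with $O\subseteq R\subseteq N$ makes the one-step maps block triangular. Their $n$-step product expands into $O(n^2)$ terms. Each term consists of a run of diagonal blocks on $N/R$, a run on $H$, and a run on $O$, separated by at most two off-diagonal blocks. Runs may be empty.

A term vanishes unless its run on $H$ is shorter than $s_n$. Each of the other two runs, if it has length $j$, has norm at most a constant times $(\kappa')^j$. The whole product therefore has norm at most

$$n^2C^{s_n+1}(\kappa')^n,$$

which is less than $\kappa^n$ for large $n$. This proves (a) and Claim (i). ∎

### 7.3 Proof of Claims (ii) and (iii)

By Claim (i),

$$\sup_\mu\inf_{\bar w}\lambda^\perp(\bar w,\mu)\le\inf_{\bar w}\sup_\mu\lambda^\perp(\bar w,\mu)\le\ln\rho_*.$$

Suppose the leftmost quantity is less than $\ln\kappa$. Then each ergodic $\mu$ has a feedback function with $\lambda^\perp<\ln\kappa$. Its gains along typical orbits give condition (a) of Proposition 5, and periodic measures give (b). Proposition 5, Lemma 8 and Claim (i) now yield $\rho_*\le\kappa$. This proves (ii).

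The set in (iii) is nonempty by (i), and open by upper semicontinuity. For a bounded, stationary, ergodic sequence of block triangular matrices, the top exponent is the largest of the top exponents of the diagonal blocks [6, 7]. Applying this to $D\mathcal T_{\bar w}$ and its invariant subbundle $\operatorname{ran}Dh$ gives

$$\lambda_1(\bar w,\mu)=\max\{\lambda_1(f,\mu),\,\lambda^\perp(\bar w,\mu)\}. \tag{7}$$

Since $\lambda^\perp(\bar w,\mu)<\ln\kappa$, Claim (iii) follows. ∎

### 7.4 Proof of Lemma 9

The argument couples a deadbeat controller with a deadbeat observer, both standard devices of linear control [12]. Nullification by time-varying memoryless feedback was studied for scalar input and output by Weiss [20]. Part (ii) is a matrix completion problem, of a type studied by de Oliveira, Silva and Cravo, in which trace conditions are classical; see [4]. We give a direct proof of both parts.

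**Block form.** Use the index $n$ for spaces at $f^n\omega$. Put $\Upsilon_n=I_n/O_n$ and choose a complement $\Xi_n$ of it in $H_n$. By $(\ast)$, the available maps on $H_n=\Xi_n\oplus\Upsilon_n$ are

$$\begin{pmatrix}A_n&B_n\\K_n&D_n\end{pmatrix}, \tag{8}$$

where $A_n,B_n,D_n$ are fixed and $K_n:\Xi_n\to\Upsilon_{n+1}$ is arbitrary.

We have $R_n^k/O_n=\Xi_n^k\oplus\Upsilon_n$, where $\Xi_n^0=0$ and $\Xi^{k+1}_{n+1}=A_n\Xi_n^k+\operatorname{ran}B_n$. Regularity gives $\Xi_n^k=\Xi_n$ for a fixed $k$ and arbitrarily large $n$. Therefore:

(C) Under $\xi_{j+1}=A_j\xi_j+B_jv_j$, every state at any time can be steered to zero in finitely many steps.

The definition of $O$ gives the dual property:

(O) If $v\in\Upsilon_n$ and $B_{n+j}D_{n+j-1}\cdots D_nv=0$ for all $j\ge0$, then $v=0$.

**Two families of projections.** Define subspaces of $\Xi_n$ and $\Upsilon_n$ by

$$\begin{aligned}\mathcal C_n^0&=0,&\qquad\mathcal C_n^{j+1}&=A_n^{-1}(\mathcal C_{n+1}^j+\operatorname{ran}B_n),\\ \mathcal S_n^0&=\Upsilon_n,&\mathcal S_{n+1}^{j+1}&=D_n(\mathcal S_n^j\cap\ker B_n),\end{aligned}$$

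where $A_n^{-1}$ denotes a preimage. For fixed $n$, the first family increases with $j$ and the second decreases. By (C), $\mathcal C_n^j=\Xi_n$ for large $j$. The space $\mathcal S_{n+j}^j$ is the image under $D_{n+j-1}\cdots D_n$ of the vectors satisfying the first $j$ equations in (O). It is therefore zero for large $j$.

A chain of subspaces and one further subspace always admit a common adapted basis. So we can choose projections as follows:

- $\Pi_{n+1}$ on $\Xi_{n+1}$, with kernel $\operatorname{ran}B_n$, preserving every $\mathcal C_{n+1}^j$;
- $\Theta_n$ on $\Upsilon_n$, with range $\ker B_n$, preserving every $\mathcal S_n^j$.

Then $\Pi_{n+1}A_n\mathcal C_n^{j+1}\subseteq\mathcal C_{n+1}^j$ and $D_n\Theta_n\mathcal S_n^j\subseteq\mathcal S_{n+1}^{j+1}$. Hence both $(\Pi_{n+1}A_n)$ and $(D_n\Theta_n)$ are deadbeat. On a periodic orbit, all these choices can be made with the period of the orbit.

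Put $J_n=\ker\Theta_n$ and $B_n^-=(B_n|_{J_n})^{-1}(1-\Pi_{n+1})$. This is a map $\Xi_{n+1}\to J_n$ satisfying

$$B_nB_n^-=1-\Pi_{n+1},\qquad B_n^-B_n=1-\Theta_n.$$

**Triangularization.** For maps $Z_n:J_{n-1}\to J_n$ still to be chosen, set

$$P_n=-B_n^-A_n\Pi_n+(\Theta_nD_{n-1}+Z_n)B_{n-1}^-,$$
$$K_n=P_{n+1}(A_n+B_nP_n)-D_nP_n.$$

In the coordinates $(\xi,\,v-P_n\xi)$, the map (8) becomes

$$\begin{pmatrix}A_n+B_nP_n&B_n\\0&D_n-P_{n+1}B_n\end{pmatrix}.$$

Using $B_n\Theta_n=0$ and $\Pi_{n+1}B_n=0$, we find

$$\begin{aligned}A_n+B_nP_n&=\Pi_{n+1}A_n\Pi_n+(A_nB_{n-1}+B_nZ_n)B_{n-1}^-,\\ D_n-P_{n+1}B_n&=D_n\Theta_n+\big((1-\Theta_{n+1})D_n-Z_{n+1}\big)(1-\Theta_n).\end{aligned}$$

The first map sends $\operatorname{ran}\Pi_n$ into $\operatorname{ran}\Pi_{n+1}$, and $B_{n-1}^-$ identifies the quotient $\Xi_n/\operatorname{ran}\Pi_n$ with $J_{n-1}$. The second sends $J_n$ into $J_{n+1}$, and $\Theta_n$ identifies $\Upsilon_n/J_n$ with $\ker B_n$. Thus (8) is block triangular with four diagonal blocks:

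$$\Pi_{n+1}A_n\big|_{\operatorname{ran}\Pi_n},\qquad \big(B_n^-A_nB_{n-1}+Z_n\big)\big|_{J_{n-1}},$$
$$\big((1-\Theta_{n+1})D_n-Z_{n+1}\big)\big|_{J_n},\qquad \Theta_{n+1}D_n\big|_{\ker B_n}.$$

The first and fourth are deadbeat.

**Proof of (i).** Let $q$ be the least period of $\omega$ if it is periodic and not fixed, and let $q=2$ otherwise. When $q$ divides $n$, take $Z_n=-B_n^-A_nB_{n-1}$. For all other $n$, take $Z_n=(1-\Theta_n)D_{n-1}$. The second and third blocks each vanish at least once in any $q$ consecutive steps. All four blocks are now deadbeat, and the gains can be taken $q$-periodic on an orbit of least period $q$.

**Proof of (ii).** At a fixed point take all choices constant in $n$. We have $\sum_jA^j\operatorname{ran}B=\Xi$ and $\bigcap_j\ker BD^j=0$. These identities persist when $A$ and $D$ are replaced by $A-t(p)$ and $D-t(p)$. So (C) and (O) still hold after this replacement, and we may assume that (8) has trace zero.

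The first and fourth blocks are nilpotent. Hence the sum of the second and third,

$$\Sigma=\big(B^-AB+(1-\Theta)D\big)\big|_J,$$

has trace zero. A real operator of trace zero has zero diagonal in some orthonormal basis: choose a unit vector $v$ with $\langle v,\Sigma v\rangle=0$ and repeat for the compression to $v^\perp$. In that basis write $\Sigma=\Sigma_++\Sigma_-$, with strictly upper and strictly lower triangular summands. The choice $Z=\Sigma_+-B^-AB$ turns the second and third blocks into $\Sigma_+$ and $\Sigma_-$. All four blocks are then nilpotent. ∎

### 7.5 Proof of Corollary 2

The preimage of $R_\omega^k$ in $\mathbb R^{d+L}$ is $\mathbb R^d\times\tilde R_\omega^k$, where

$$\tilde R^0_\omega=F_\omega,\qquad\tilde R^{k+1}_{f\omega}=F_{f\omega}+\operatorname{ran}G_1(\omega)+G_2(\omega)\tilde R_\omega^k.$$

So $N/R$ is isometric to a quotient of $\mathbb R^L$ on which the cocycle is induced by $G_2$. This gives $\rho_R\le\sup\|G_2\|$. It also shows that $R=N$ when $g$ is controllable.

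The normal map sends the class of $(u,0)$ to the class of $(0,G_1u)$. The latter lies in $I_{f\omega}$ exactly when $G_1u\in F_{f\omega}$. Hence $O_\omega=0$ at transversal points. Transversality is an open condition, so if every forward orbit meets such a point, compactness bounds the time needed. The cocycle on $O$ then vanishes after a bounded number of steps. This proves (i).

Under the hypotheses of (ii), we thus have $\rho_O=\rho_R=0$ and $H_p=N_p$ at each fixed point. This space has dimension $L+d-m$, and the trace on it is $\operatorname{tr}G_2(p)-\operatorname{tr}Df(p)$. The formula follows.

It remains to check transversality when $d=1$ and $L>m$. At a non-transversal point, $\operatorname{ran}G_1(\omega)\subseteq F_{f\omega}$. The identity $G_1D\phi+G_2D\Phi=D(\Phi\circ f)$ then gives $G_2(\omega)F_\omega\subseteq F_{f\omega}$. Along $k$ consecutive non-transversal points, every state reached from zero would lie in $F$. This contradicts controllability, because $\dim F=m<L$.

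Claim (iii) is the case $L=Q$, $d=1$, $\operatorname{tr}G_2=0$. ∎

### 7.6 Proof of Proposition 3

Put $V=Dv(\Phi(\omega))$. The normal map on $\mathbb R^L/F=N/I$ is obtained by lifting the class of $y$ to that of $(Vy,y)$, applying $M(\omega,0)$, and projecting to $N/I$. It preserves $R/I$ and induces the same cocycle on $N/R$ as before. Its rate is therefore at least $\rho_R$.

The matrix $V$ is free on $F_\omega^\perp$. In the notation of Section 7.4, the available maps on $R_n/I_n\cong\Xi_n$ are thus $A_n+B_nP_n$, with $P_n$ arbitrary. Taking $P_n=-B_n^-A_n$ gives the deadbeat sequence $\Pi_{n+1}A_n$. This choice has the period of the orbit at every periodic point, including fixed points.

The argument of Section 7.2, with the two blocks $R/I$ and $N/R$, verifies (a) and (b) for every $\kappa>\rho_R$. Now apply Proposition 5, followed by Lemma 8 with $\phi$ in place of $\phi\circ f$. ∎

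## 8. Proof of Theorem 4

By Theorem 1, choose $\bar w\in\mathfrak S$ with $\rho(\bar w)<\kappa$, and write $\mathcal T=\mathcal T_{\bar w}$. Constants may change from line to line, but do not depend on $\hat w$ or $\delta$.

**Claim (i).** Choose $\ell$ with $\sup_\Omega\|M_{\bar w}^\ell\|<\kappa^\ell$. The normal cocycle is defined and continuous near $\Omega$. So we can choose $\Lambda$ from Assumption 4 such that $\mathcal T\circ h=h\circ f$ near $\Lambda$ and $\sup_\Lambda\|M^\ell_{\bar w}\|<\kappa^\ell$.

Let $z$ be at distance $s$ from $X_\Lambda$, with nearest point $h(\omega)$. Uniformly in $\omega\in\Lambda$,

$$\mathcal T^\ell z=h(f^\ell\omega)+D\mathcal T^\ell(h(\omega))\,(z-h(\omega))+o(s).$$

The linear term is the sum of a tangent vector of length $O(s)$ and a normal vector of length at most $\|M_{\bar w}^\ell(\omega)\|s$. The point $f^\ell\omega$ lies in the compact subset $f(\Lambda)$ of $\operatorname{int}\Lambda$. Hence the tangent displacement stays within $o(s)$ of $X_\Lambda$, uniformly. For some $s_0>0$ we obtain

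$$\operatorname{dist}(\mathcal T^\ell z,X_\Lambda)\le\kappa^\ell\operatorname{dist}(z,X_\Lambda)\qquad\text{whenever }\operatorname{dist}(z,X_\Lambda)\le s_0.$$

Put $a_n=\operatorname{dist}(z_n,X_\Lambda)$. The map $\mathcal T$ is locally Lipschitz, and $|\mathcal T_{\hat w}-\mathcal T|\le\delta$ within distance $1$ of $X_\Lambda$. For small $s_0$ and $\delta_0$, the inequality $a_n\le s_0$ therefore implies

$$a_{n+j}\le C(a_n+\delta)\le1\quad(0\le j\le\ell),\qquad a_{n+\ell}\le\kappa^\ell a_n+C\delta.$$

Take $\delta_0\le s_0$ with $C\delta_0\le(1-\kappa^\ell)s_0$. By induction $a_{j\ell}\le s_0$ for all $j$, and summing a geometric series gives (5).

**Claim (ii).** Let $h(\omega_n)$ be a nearest point of $X_\Lambda$ to $z_n$. The first estimate is (5). For the second,

$$|h(\omega_{n+1})-h(f\omega_n)|\le|h(\omega_{n+1})-z_{n+1}|+\delta+|\mathcal Tz_n-\mathcal Th(\omega_n)|\le C\delta.$$

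**Claim (iii).** By (7), $\lambda_1(\bar w,\mu)\le\lambda$. By bounded convergence, we can choose a new $\ell$ such that

$$\psi=\ln\big(1+\|D\mathcal T^\ell\circ h\|\big)\qquad\text{satisfies}\qquad\int\psi\,d\mu<(\lambda+\epsilon/2)\ell.$$

Put $e_n=|z_n-h(f^n\omega)|$. By (i), all $z_n$ lie in a fixed compact set. Uniform continuity of $D\mathcal T^\ell$ gives $s_1>0$ such that $e_n\le s_1$ implies

$$e_{n+\ell}\le e^{\psi(f^n\omega)}e_n+C\delta,\qquad e_{n+j}\le C(e_n+\delta)\quad(0\le j\le\ell). \tag{9}$$

For almost every $\omega$, the averages in $j$ of $\psi(f^{i+j\ell}\omega)$ converge for each $0\le i<\ell$. The mean of these $\ell$ limits is $\int\psi\,d\mu$. So some $i$ has a limit less than $(\lambda+\epsilon/2)\ell$. Iterate (9) along the times $i+j\ell$, using $e_0=0$ and $\psi\ge0$. As long as $e_0,\dots,e_{n-1}\le s_1$, this gives

$$e_n\le C(n+1)\,\delta\,\exp\Big(\sum_{j\ge0,\ i+j\ell<n}\psi(f^{i+j\ell}\omega)\Big)\le C_{\omega,\epsilon}\,\delta\,e^{(\lambda+\epsilon)n}.$$

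In particular, the estimate holds at the first time when $e_n>s_1$. From then on its right side exceeds $s_1$, while $e_n$ stays uniformly bounded by (i). Enlarging $C_{\omega,\epsilon}$ by a fixed factor gives the estimate for all $n$.

**The converse.** Let $\bar w\in\mathfrak S$ be arbitrary. For $\omega\in\Omega$ and $v\in\mathbb R^{d+L}$ with class $[v]\in N_\omega$, we have, for each fixed $n\ge0$,

$$\operatorname{dist}\big(\mathcal T_{\bar w}^n(h(\omega)+sv),X_\Lambda\big)=s\,\|M_{\bar w}^n(\omega)[v]\|+o(s)\qquad(s\downarrow0).$$

So (5) with $\delta=0$ implies $\|M^n_{\bar w}(\omega)\|\le C\kappa^n$, and hence $\kappa\ge\rho(\bar w)\ge\rho_*$.

Finally, suppose $|t(p)|>1$. The normal map at $p$ has an eigenvalue of modulus greater than $1$. Hence the unstable subspace of $D\mathcal T_{\bar w}(h(p))$ is not contained in $\operatorname{ran}Dh(p)$. The unstable manifold theorem [10, Theorem 5.1], which needs neither invertibility nor the absence of central eigenvalues, gives a $C^1$ local manifold tangent to this subspace. Each of its points has a backward orbit converging to $h(p)$.

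By tangency, this manifold contains a point $z\notin X_\Lambda$. Orbits starting arbitrarily close to $h(p)$ therefore reach $z$, so $X_\Lambda$ is Lyapunov unstable. ∎
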